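# Multiple Instance Learning with Arbitrary Margin-Separated Positives: One-Pass Recovery and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of instance labels in multiple instance learning on sequential data. Each of $n$ positive bags holds $T$ instances in $\mathbb R^d$, of which $k$ consecutive ones are positive. Negatives are i.i.d., isotropic and sub-Gaussian. Dennis, Pabbaraju, Simhadri and Jain (2018) gave a recovery guarantee for positives that lie in one small ball. We remove this assumption. Our positives are arbitrary vectors, chosen independently of the negatives, with margin $\rho\gtrsim\sqrt{\log nT}$ from the negative mean along one unknown direction.

We give a one-pass, polynomial-time algorithm that, with high probability, reports no negative and misses only $O(d/\rho^2+dT/(k^2\rho^4))$ of the $nk$ positives. The second term disappears when $k\rho^2\gtrsim\sqrt{d\log nT}$. For Gaussian negatives, $T>k$ and $n\gtrsim d/\rho^2\gtrsim1$, no estimator improves on the first term by more than a constant. For Gaussian negatives, $T\ge4k$, enough bags, and $k\rho^2$ polylogarithmically below $\sqrt d$, we match the second term up to logarithms by a lower bound for polynomials of logarithmic degree. A refitting step gives exact recovery under a depth condition. In the original ball model, it needs a smaller separation and fewer bags than the earlier guarantee.

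## 1 Introduction

In keyword spotting and gesture recognition, a recording carries one label, although only a short stretch of it contains the event of interest. Multiple instance learning (MIL) treats the recording as a bag of instances and tries to find that stretch from bag labels alone.

Dennis et al. [1] proposed MI-RNN, which alternates between fitting a classifier and selecting $k$ consecutive instances in each positive bag. Their Theorem 3.1 gives exact recovery in $O(\log n)$ rounds for a linear classifier. Negatives are i.i.d., isotropic and sub-Gaussian around $\mu^-$. Positives, which we read as fixed vectors, lie within distance $\gamma$ of a point $\mu^+$. With $\Delta=\mu^+-\mu^-$, the conditions used in the proof [1, Appendix A.2] are, up to constants,

$$\|\Delta\|\gtrsim\gamma\log(nT),\qquad \|\Delta\|^2\gtrsim(\|\mu^+\|+\|\mu^-\|)\log(nT),\qquad n\gtrsim dT/k^2. \tag{1.1}$$

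The first condition forces all positives to be near-copies of one vector. It excludes a keyword with two distinct pronunciations, or one spoken at very different volumes, even if a linear classifier separates every positive from the background.

We keep the model for negatives and ask only for linear separation. The positives may be anywhere in an unknown halfspace at distance $\rho\gtrsim\sqrt{\log nT}$ from $\mu^-$. Our contributions are as follows.

- **Recovery with no bound on the spread (Theorem 3.1).** With high probability, one pass yields no false positives and $O(d/\rho^2+dT/(k^2\rho^4))$ false negatives. This count involves neither $n$ nor the diameter of the positive set.
- **Exact recovery (Theorem 3.2 and Corollary 3.3).** Refitting removes all errors if each positive is surrounded by enough others. For the ball model with $n\ge2$, conditions (1.1) improve to
$$\|\Delta\|\gtrsim\gamma+\sqrt{\log nT},\qquad n\gtrsim \frac{d}{k\|\Delta\|^2}+\frac{dT}{k^3\|\Delta\|^4}.$$
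- **Lower bounds for Gaussian negatives (Theorems 3.4 and 3.5).** For $T>k$ and $n\gtrsim d/\rho^2\gtrsim1$, the minimax number of errors is $\Theta(d/\rho^2)$. Our algorithm attains it when $k\rho^2\gtrsim\sqrt{d\log nT}$. For $T\ge4k$, large $n$, and $k\rho^2$ polylogarithmically below $\sqrt d$, polynomials of logarithmic degree incur our second term, up to logarithms, in squared error.

These guarantees concern new algorithms. We make no claim about MI-RNN itself.

**Related work.** MIL was introduced in [2]. Blum and Kalai [3] reduce the case of i.i.d. instances to learning with one-sided noise. Sabato and Tishby [4] allow dependent instances and bound the error in predicting bag labels. Levien [5] analyzes EM-type iterations in a Gaussian regression model, and Levien and GrandPre [6] study softmax pooling with one planted vector. Sharp recovery thresholds are known for Gaussian hidden Markov models [7] and for template matching in multireference alignment [8]. Those models have fixed class centers or a common template. The closest result to ours is [1]. We know of no earlier recovery guarantee in its setting that requires only a margin.

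We use several known ideas. Our boundary search follows the perceptron argument [9], with sums of uncertain examples as updates, in the spirit of [10]. Making no wrong prediction while bounding abstentions is the goal of the KWIK model [11], although we receive no label after abstaining. Our matrix potential is the barrier of [12], in the regularized form of [14]. Its analysis under random rank-one updates is inspired by [13], and related spectral outlier scores appear in [15]. The low-degree bound uses the cumulant method of Schramm and Wein [16], which was applied to clustering in [17].

## 2 Problem Formulation

A random vector $g$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle v,g\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. It is *isotropic* if $\mathbb E gg^\top=I_d$. Together these imply $\mathbb Eg=0$ and $\sigma\ge1$.

We observe positive bags $(x^P_{i,\tau})_{\tau\in[T]}$ and negative bags $(x^N_{i,\tau})_{\tau\in[T]}$ for $i\in[n]$. A *window* is an interval of $k$ indices in $[T]$. Positive bag $i$ has an unknown window $W_i$, and the set of positives is $S^*=\{(i,\tau):\tau\in W_i\}$. All other instances are negative. We assume:

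- **(N)** Each negative equals $\mu^-+g$, where the vectors $g$ are i.i.d., isotropic and $\sigma$-sub-Gaussian.
- **(P)** The windows and positives are fixed. For some unit vector $w^*$, every positive $x$ satisfies $\langle w^*,x-\mu^-\rangle\ge\rho$.

By conditioning, (P) covers positives with any joint law, provided they and the windows are independent of the negatives. The learner knows $k$, $\sigma$ and a confidence parameter $\delta\in(0,1)$. It does not know $\mu^-$, $w^*$, $\rho$ or the noise distribution.

Throughout,

$$L=2\log(4nT/\delta),\qquad b=\sigma\sqrt{2L},\qquad R=\sigma\sqrt{2d+3L}.$$

The notation $O(\cdot)$ hides constants that depend only on $\sigma$.

## 3 Method

### 3.1 MI-Scan

We remove the unknown mean by pairing the bags. For an interval $I\subseteq[T]$, put

$$z_{i,\tau}=\frac{x^P_{i,\tau}-x^N_{i,\tau}}{\sqrt2},\qquad z_i(I)=\sum_{\tau\in I}z_{i,\tau}.$$

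If $I$ is disjoint from $W_i$, then $z_i(I)/\sqrt{|I|}$ is isotropic and $\sigma$-sub-Gaussian.

The algorithm *marks* intervals whose sums are too unusual to come from negatives alone. It then reports the instances common to all windows that meet every marked interval. When these instances do not fill a window, the unmarked data must contain positives, and the algorithm learns from that data.

Marking takes place at two scales. For the coarse scale, let $h=\lceil k/2\rceil$ and $K=\lfloor T/h\rfloor$. Define blocks $B_j=[(j-1)h+1,\,jh]$ and block vectors $y_{i,j}=z_i(B_j)/\sqrt h$ for $j\in[K]$. Since $2h-1\le k\le2h$, each window contains a block and meets at most three blocks.

For a positive semidefinite matrix $M$, define

$$\Psi_\epsilon(M)=\min_{\nu>\lambda_{\max}(M)}\Big\{\nu+\frac d{\epsilon^2}\operatorname{tr}(\nu I_d-M)^{-1}\Big\}. \tag{3.1.1}$$

We use the values $\mathcal E=\{2^{-j}\epsilon_0:0\le j\le\lceil\log_2K\rceil\}$, where $\epsilon_0=1/(40\sigma^2)$.

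**Algorithm 1 (MI-Scan).** Start with $w=0$, $\hat S=\emptyset$ and an empty list $\mathcal Y$. At all times $M=\sum_{y\in\mathcal Y}yy^\top$. For $i=1,\dots,n$:

1. *Coarse tests.* Mark $B_j$ if $y=y_{i,j}$ satisfies at least one of the following:
   - $\|y\|>R$;
   - $\langle y,y'\rangle>bR$ for some $y'\in\mathcal Y$;
   - $\Psi_\epsilon(M+3yy^\top)-\Psi_\epsilon(M)>30b^2$ for some $\epsilon\in\mathcal E$.

   If no block is marked, call the bag *lost*, append $y_{i,1},\dots,y_{i,K}$ to $\mathcal Y$, and go to the next bag.
2. *Fine tests.* Also mark each interval $I$ with $|I|\le2k$ for which
$$\|z_i(I)\|>R\sqrt{|I|}\qquad\text{or}\qquad\langle w,z_i(I)\rangle>b\|w\|\sqrt{|I|}.$$
3. *Report.* Let $s\le s'$ be the smallest and largest starting points of a window that meets all marked intervals. If there is no such window, go to the next bag. Add $(i,\tau)$ to $\hat S$ for $s'\le\tau\le s+k-1$.
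4. *Update.* If $s<s'$, set
$$w\leftarrow w+z_i([s,s'-1])+z_i([s+k,s'+k-1]).$$

Evaluating (3.1.1) takes an eigendecomposition and a one-dimensional convex minimization. The algorithm therefore runs in polynomial time, with the usual real-arithmetic conventions.

### 3.2 Analysis

For a constant $C$, define

$$H_C=C\left(\frac d{\rho^2}+\frac{dT}{k^2\rho^4}\,\mathbf 1\{k\rho^2\le C\sqrt{dL}\}\right). \tag{3.2.1}$$

**Theorem 3.1.** *There is a constant $C$, depending only on $\sigma$, with the following property. Assume (N), (P) and $\rho\ge C\sqrt L$. With probability at least $1-\delta$, the output of MI-Scan satisfies*

$$\hat S\subseteq S^*\qquad\text{and}\qquad|S^*\setminus\hat S|\le H_C.$$

See Appendix A for the proof.

**Remark 1.** The positives may have any norms and any number of clusters. For a fixed set of positives, the order of the bags may also be the worst possible one.

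**Remark 2.** Each lost bag accounts for $k$ missed positives. On the event of the theorem, $\mathcal Y$ therefore holds at most $2TH_C/k^2$ vectors.

**Remark 3.** The proof has no initialization phase and no contraction step. It charges each missed positive to progress in one of three quantities: the perceptron vector $w$, the correlations within $\mathcal Y$, or the potential $\Psi_\epsilon$.

### 3.3 Exact recovery

Theorem 3.4 below shows that a margin alone does not permit exact recovery. The obstruction is a positive that is isolated from the others. We now show that excluding such points is enough.

We also allow noise on the positives. Write

$$x^P_{i,\tau}=a_{i,\tau}+\xi_{i,\tau},\qquad(i,\tau)\in S^*, \tag{3.3.1}$$

where the fixed *signals* $a_{i,\tau}$ satisfy (P). The $\xi_{i,\tau}$ are $\sigma$-sub-Gaussian and independent of each other and of the negatives. They need not be isotropic and may be zero. We use a relaxed form of halfspace depth:

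$$\operatorname{depth}(i,\tau)=\min_{\|v\|=1}\#\{(j,t)\in S^*:\ j\ne i,\ \langle v,a_{j,t}-a_{i,\tau}\rangle\le\rho/4\}.$$

In particular, every signal of another bag within distance $\rho/4$ of $a_{i,\tau}$ contributes to its depth.

**Algorithm 2 (MI-Refit).** For each $i$, run MI-Scan with confidence parameter $\delta/(2n)$ on all pairs of bags except the $i$-th. Call the output $\hat S_{-i}$. Solve the convex program

$$\hat w_i\in\arg\max_{\|v\|\le1}\ \min_{(j,t)\in\hat S_{-i}}\langle v,z_{j,t}\rangle,$$

with $\hat w_i=0$ if $\hat S_{-i}$ is empty. Return a window $\hat W_i$ that maximizes $\langle\hat w_i,z_i(\hat W_i)\rangle$.

**Theorem 3.2.** *There is a constant $C'$, depending only on $\sigma$, with the following property. Assume (N), (3.3.1), $n\ge2$ and $\rho\ge C'\sqrt L$. With probability at least $1-\delta$, we have $\hat W_i=W_i$ for every bag $i$ all of whose signals have depth greater than $H_{C'}$.*

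For example, recovery is exact if the signals form groups of diameter at most $\rho/4$, each with more than $H_{C'}+k$ members. The groups may lie anywhere in the halfspace. A single group gives the setting of [1].

**Corollary 3.3.** *Assume (N) and (3.3.1), with all signals within distance $\gamma$ of $\mu^+=\mu^-+\Delta$. For a constant $C''$ depending only on $\sigma$, suppose that*

$$\|\Delta\|\ge\max\{9\gamma,\ C''\sqrt L\},\qquad n-1\ge C''\left(\frac d{k\|\Delta\|^2}+\frac{dT}{k^3\|\Delta\|^4}\right).$$

*Then MI-Refit recovers $S^*$ exactly with probability at least $1-\delta$.*

Both statements are proved in Appendix B.

**Remark 4.** Take $\xi=0$ and $\delta=n^{-20}$. The second condition in (1.1) implies $\|\Delta\|\gtrsim\log(nT)$. Hence, up to constants, (1.1) implies the hypotheses of Corollary 3.3 for $n\ge2$. The sample-size term is smaller than $dT/k^2$ by a factor of order $\min\{T\|\Delta\|^2/k,\ k\|\Delta\|^4\}$.

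### 3.4 Lower bounds

We first determine what is possible without a limit on computation.

**Theorem 3.4.**

*(a) Under the hypotheses of Theorem 3.1, exhaustive search finds a set $\hat S$ with $|\hat S\triangle S^*|\le32\sigma^2d/\rho^2$, with probability at least $1-\delta$.*

*(b) Let the negatives be $\mathcal N(0,I_d)$, and suppose $T>k$ and $1\le\rho^2\le d/32$. Put $m=\min\{n,\lfloor d/(32\rho^2)\rfloor\}$. For every estimator $\hat S$, there is a configuration satisfying (P) on which $|\hat S\triangle S^*|\ge m/2$ with probability at least $2/5$.*

In the common range of these statements, with $n\gtrsim d/\rho^2$, MI-Scan is thus minimax optimal up to constants if $k\rho^2>C\sqrt{dL}$ or $T\le k^2\rho^2$. The next result addresses the second term of (3.2.1).

**Theorem 3.5.** *Let the negatives be $\mathcal N(0,I_d)$. Let $\rho\ge1$, $\ell\ge1$ and $J=\lfloor T/k\rfloor\ge4$. Suppose that*

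$$\Lambda:=\frac d{324(\ell+1)^{12}k^2\rho^4}\ge1,$$

*and put $m=\min\{n,\lfloor J\Lambda\rfloor\}$. There is a random choice of windows and positives, independent of the negatives, with two properties. It has margin $\rho$ with probability at least $1-nke^{-\rho^2/2}$. Moreover, all polynomials $f_{i,\tau}$ of degree at most $\ell$ in the data satisfy*

$$\sum_{i,\tau}\mathbb E\big(f_{i,\tau}-\mathbf 1\{(i,\tau)\in S^*\}\big)^2\ge\frac{mk}2.$$

The proofs are in Appendices C and D.

**Remark 5.** For $n\ge J\Lambda$, the last bound has order $dT/(\ell^{12}k^2\rho^4)$. For logarithmic $\ell$, both this value and the cutoff $k\rho^2\approx\sqrt d$ agree with (3.2.1) up to logarithms. A low-degree bound is evidence of computational hardness. It is not a lower bound for all polynomial-time algorithms.

## 4 Conclusions

With i.i.d. isotropic sub-Gaussian negatives, consecutive positives can be recovered without any clustering assumption. A margin of order $\sqrt{\log nT}$ suffices to find all but a number of them that does not grow with the number of bags, and a depth condition then gives exact recovery. Our analysis needs the positives to be independent of the negatives, and it needs $k$ to be known. Removing either requirement is open, as is closing the logarithmic gap around $k\rho^2=\sqrt d$.

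## A Proof of Theorem 3.1

### A.1 Preliminaries

We begin with a tail bound and the properties of the potential.

**Theorem A.1** ([18]). *Let $g$ be $\alpha$-sub-Gaussian and $A\succeq0$. For $t>0$, with probability at least $1-e^{-t}$,*

$$g^\top Ag\le\alpha^2\Big(\operatorname{tr}A+2\sqrt{t\operatorname{tr}A^2}+2t\|A\|\Big)\le\alpha^2\big(2\operatorname{tr}A+3t\|A\|\big).$$

The second inequality follows from $\operatorname{tr}A^2\le\|A\|\operatorname{tr}A$.

**Lemma A.2.** *The function $\Psi_\epsilon$ is convex and nondecreasing in the semidefinite order. It satisfies $\Psi_\epsilon(M)\ge\lambda_{\max}(M)$ and $\Psi_\epsilon(0)=2d/\epsilon$.*

*Proof.* The map $A\mapsto\operatorname{tr}A^{-1}$ is convex and decreasing on positive definite matrices. So the objective in (3.1.1) is jointly convex on the convex set $\{(\nu,M):\nu I_d\succ M\}$, and it is increasing in $M$. Minimizing over $\nu$ preserves both properties. The remaining claims follow directly from (3.1.1). ∎

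**Lemma A.3.** *Fix $M\succeq0$. Let $g$ be $\alpha$-sub-Gaussian, and put $Z=\Psi_\epsilon(M+gg^\top)-\Psi_\epsilon(M)\ge0$.*

*(a) If $\epsilon\le1/(8\alpha^2)$, then $\Pr[Z>\alpha^2(4+18t)]\le2e^{-t}$ for all $t>0$.*

*(b) Suppose that $g$ is isotropic, $\alpha=\sigma$ and $\epsilon\le\epsilon_0$. For a constant $C_1>0$ depending only on $\sigma$,*

$$\mathbb E\exp\big(\epsilon(Z-\langle w^*,g\rangle^2)\big)\le\exp(C_1\epsilon^2).$$

*Proof.* Let $\nu$ attain the minimum in (3.1.1). For $\theta\ge0$, put

$$Q_\theta=((\nu+\theta)I_d-M)^{-1},\qquad V=\frac d{\epsilon^2}Q_0^2.$$

Stationarity in $\nu$ gives $\operatorname{tr}V=1$. Hence $\operatorname{tr}Q_\theta\le\operatorname{tr}Q_0\le\sqrt{d\operatorname{tr}Q_0^2}=\epsilon$. We also have $Q_\theta^2\preceq Q_0^2$, and $\|Q_\theta\|\le1/\theta$ for $\theta>0$.

If $g^\top Q_\theta g<1$, then $\nu+\theta$ is feasible in (3.1.1) for $M+gg^\top$. The Sherman–Morrison formula gives

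$$Z\le\theta+\frac{g^\top Vg}{1-g^\top Q_\theta g}. \tag{A.1.1}$$

For (a), take $\theta=12\alpha^2t$. By Theorem A.1, with probability at least $1-2e^{-t}$,

$$g^\top Q_\theta g\le\alpha^2(2\epsilon+3t/\theta)\le\tfrac12,\qquad g^\top Vg\le\alpha^2(2+3t).$$

Substituting these into (A.1.1) proves (a).

For (b), let $q=g^\top Q_0g$. If $q\le1/2$, then (A.1.1) with $\theta=0$ gives $Z\le(1+2q)g^\top Vg$. If $q>1/2$, then $Z\le2qZ$. In both cases,

$$Z\le g^\top Vg+2q\,(g^\top Vg+Z). \tag{A.1.2}$$

For $A\succeq0$, diagonalization and the triangle inequality give $(\mathbb E(g^\top Ag)^2)^{1/2}=O(\operatorname{tr}A)$. Part (a) gives $\mathbb EZ^4=O(1)$. It also gives $\mathbb Ee^{2\epsilon Z}=O(1)$, since $36\sigma^2\epsilon\le0.9$. Isotropy gives $\mathbb Eg^\top Vg=1$. Applying Cauchy–Schwarz to (A.1.2), we get $\mathbb EZ\le1+O(\epsilon)$.

Now let $Y=Z-\langle w^*,g\rangle^2$. Then $\mathbb EY\le O(\epsilon)$, $\mathbb EY^4=O(1)$ and $\max(Y,0)\le Z$. The inequality $e^x\le1+x+\frac12x^2e^{\max(x,0)}$ yields

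$$\mathbb Ee^{\epsilon Y}\le1+\epsilon\,\mathbb EY+\frac{\epsilon^2}2\big(\mathbb EY^4\;\mathbb Ee^{2\epsilon Z}\big)^{1/2}\le1+O(\epsilon^2).\qquad∎$$

### A.2 Main Proof

Put $r=\sqrt h\,\rho/2$. We take $C$ large enough that $\rho\ge32b$ and $\rho^2\ge16C_1\epsilon_0$. Then

$$r^2\ge256b^2,\qquad r^2\ge4C_1\epsilon_0,\qquad k\rho^2\le8r^2. \tag{A.2.1}$$

Let $m$ be the number of lost bags. Let $\mathcal G$ be the event that both of the following hold:

- **(G1)** $\langle w^*,z_{i,\tau}\rangle\ge\rho/2$ for $(i,\tau)\in S^*$, and $\langle w^*,z_{i,\tau}\rangle\ge-b$ for all other $(i,\tau)$.
- **(G2)** In every bag $i$, each marked interval meets $W_i$.

Under (G1), a block contained in $W_i$ satisfies $\langle w^*,y_{i,j}\rangle\ge r$.

*Proof of Theorem 3.1.* We combine four lemmas, proved below. Lemma A.4 shows that $\mathcal G$ is likely, Lemma A.5 handles the bags that are not lost, and Lemmas A.6 and A.7 bound $m$. All their conclusions hold together, except with probability at most $8n^2T^2e^{-L}\le\delta$.

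By Lemma A.5, $\hat S\subseteq S^*$ and

$$N:=|S^*\setminus\hat S|\le256R^2/\rho^2+km.$$

If $r^2\ge2bR$, then Lemma A.6 and (A.2.1) give $km\le16R^2/\rho^2$.

Suppose instead that $r^2<2bR$. Then (A.2.1) gives $R>128b$, so $d>L$. It also gives

$$k\rho^2<16bR\le51\sigma^2\sqrt{dL}.$$

In this case we use Lemma A.7. Since $K\le2T/k$ and $r^2\ge k\rho^2/8$, it yields $km=O(d/\rho^2+dT/(k^2\rho^4))$.

In both cases, for a constant $C_2$ depending only on $\sigma$,

$$N\le\frac{C_2L}{\rho^2}+X,\qquad X=C_2\left(\frac d{\rho^2}+\frac{dT}{k^2\rho^4}\mathbf 1\{k\rho^2\le51\sigma^2\sqrt{dL}\}\right).$$

If $C^2\ge2C_2$, the first summand is at most $1/2$. An integer $N\le X+1/2$ with $X\ge0$ satisfies $N\le2X$. Taking also $C\ge\max\{2C_2,51\sigma^2\}$ gives $N\le H_C$. ∎

**Lemma A.4.** $\Pr[\mathcal G]\ge1-7n^2T^2e^{-L}$.

*Proof.* A $\sigma$-sub-Gaussian vector $g$ satisfies $\Pr[\langle v,g\rangle>b\|v\|]\le e^{-L}$ for each fixed $v$. For a positive index, (P) therefore gives

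$$\langle w^*,z_{i,\tau}\rangle\ge(\rho-b)/\sqrt2\ge\rho/2,$$

except with probability $e^{-L}$. The bound for a negative index is immediate. So (G1) fails with probability at most $nTe^{-L}$.

For (G2), condition on the first $i-1$ pairs of bags. This fixes $w$, $\mathcal Y$ and $M$. If $I$ is disjoint from $W_i$, then $z_i(I)/\sqrt{|I|}$ is $\sigma$-sub-Gaussian under this conditioning. We bound the probability that each test marks $I$.

- A norm test does so with probability at most $e^{-L}$, by Theorem A.1. The same bound holds for the test against $w$.
- Every vector in $\mathcal Y$ has norm at most $R$, because its block was unmarked. So each of the at most $nT$ correlation tests does so with probability at most $e^{-L}$.
- Each of the $|\mathcal E|\le T$ potential tests does so with probability at most $2e^{-L}$. This is Lemma A.3(a) with $\alpha^2=3\sigma^2$ and $t=L$, since $L\ge2$ implies $3\sigma^2(4+18L)\le30b^2$.

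There are at most $nT^2$ intervals and $nT$ blocks. The total failure probability is at most

$$\big(nT+2nT^2+nT(1+nT+2T)\big)e^{-L}\le7n^2T^2e^{-L}.\qquad∎$$

**Lemma A.5.** *On $\mathcal G$, we have $\hat S\subseteq S^*$. Moreover, the bags that are not lost contain at most $256R^2/\rho^2$ unreported positives in total.*

*Proof.* Consider a bag $i$ that is not lost. By (G2), $W_i$ meets all marked intervals, so its starting point lies in $[s,s']$. Hence the reported interval $[s',s+k-1]$ is contained in $W_i$.

Let $u=s'-s$. Exactly $\min\{u,k\}$ positives of this bag are unreported. The windows starting at $s$ and $s'$ both meet a marked block, so $u\le h+k-2\le2k$.

Suppose $u\ge1$, and put

$$I_1=[s,s'-1],\qquad I_2=[s+k,s'+k-1],\qquad v=z_i(I_1)+z_i(I_2).$$

The window starting at $s'$ avoids $I_1$, and the window starting at $s$ avoids $I_2$. So neither interval is marked. Both have length $u\le2k$, so both were tested in step 2. It follows that

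$$\|v\|\le2R\sqrt u,\qquad\langle w,v\rangle\le2b\sqrt u\,\|w\|\le2bu\|w\|. \tag{A.2.2}$$

Every unreported positive of the bag lies in $I_1\cup I_2$. Thus at least $\min\{u,k\}\ge u/2$ of the $2u$ terms of $v$ have positive indices. By (G1),

$$\langle w^*,v\rangle\ge u(\rho/4-2b). \tag{A.2.3}$$

Let $U$ be the sum of the values $u$ over the updates made so far. We claim that $\|w\|\le2bU+2R\sqrt U$. This holds at the start. If it holds before an update, then (A.2.2) gives

$$
\begin{aligned}
\|w+v\|^2&\le(\|w\|+2bu)^2+4R^2u\\
&\le\big(2b(U+u)+2R\sqrt U\big)^2+4R^2u\\
&\le\big(2b(U+u)+2R\sqrt{U+u}\big)^2.
\end{aligned}
$$

This proves the claim. Summing (A.2.3) over all updates, we obtain

$$U(\rho/4-2b)\le\langle w^*,w\rangle\le2bU+2R\sqrt U.$$

Since $\rho\ge32b$, we get $U\le256R^2/\rho^2$. The number of unreported positives in these bags is at most $U$. ∎

**Lemma A.6.** *On $\mathcal G$, if $r^2\ge2bR$, then $m\le2R^2/r^2$.*

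*Proof.* From each lost bag, choose the vector of a block contained in its window. Call these $y_1,\dots,y_m$. Each has norm at most $R$ and inner product at least $r$ with $w^*$. Any two have inner product at most $bR$, because the later one was tested against the earlier one. Hence

$$m^2r^2\le\Big\|\sum_jy_j\Big\|^2\le mR^2+m^2bR\le mR^2+m^2r^2/2.\qquad∎$$

**Lemma A.7.** *There is an event of probability at least $1-e^{-L}$ such that, on its intersection with $\mathcal G$,*

$$m=O\left((d+L)\Big(\frac1{r^2}+\frac K{r^4}\Big)\right).$$

*Proof.* Let $\epsilon$ be the largest element of $\mathcal E$ with $C_1\epsilon K\le r^2/4$. It exists by (A.2.1), because the smallest element is at most $\epsilon_0/K$. By maximality,

$$1/\epsilon\le\max\{1/\epsilon_0,\ 8C_1K/r^2\}. \tag{A.2.4}$$

*An auxiliary process.* Whether a bag is lost depends on its purely negative blocks, so we cannot treat those blocks as fresh noise directly. Consider instead a process that runs step 1 of MI-Scan but tests only the blocks meeting $W_i$. If none of these is marked, it declares the bag lost and stores all $K$ block vectors. By induction on $i$, on the event (G2) it has the same lists and the same lost bags as MI-Scan. It therefore suffices to bound its number of lost bags, which we again call $m$.

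For each bag, first reveal the vectors of the blocks that meet $W_i$. These decide whether the bag is lost. Then reveal the other block vectors one at a time. Given everything revealed before it, each of the latter is isotropic and $\sigma$-sub-Gaussian. For a lost bag, we add the terms $yy^\top$ to $M$ in this same order and follow the quantity

$$\Phi(M)=\Psi_\epsilon(M)-w^{*\top}Mw^*.$$

By Lemma A.2, $\Phi\ge0$ and $\Phi(0)=2d/\epsilon$.

*Blocks that meet the window.* Let $F$ index these blocks in a lost bag $i$, so that $|F|\le3$. We have

$$M+\sum_{j\in F}y_{i,j}y_{i,j}^\top=\Big(1-\frac{|F|}3\Big)M+\frac13\sum_{j\in F}\big(M+3y_{i,j}y_{i,j}^\top\big).$$

None of these blocks was marked. By convexity, adding them raises $\Psi_\epsilon$ by at most $30b^2$. On (G1), one of them raises $w^{*\top}Mw^*$ by at least $r^2$, and the others do not lower it. By (A.2.1), their net effect on $\Phi$ is at most $30b^2-r^2\le-3r^2/4$.

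*The other blocks.* List all pairs $(i,j)$ with $B_j\cap W_i=\emptyset$ in the order of revelation. For the $t$-th pair, let $\iota_t$ indicate that its bag is lost. Let $Y_t$ be the change in $\Phi$ when its vector is added, with $Y_t=0$ if $\iota_t=0$. Both $\iota_t$ and the current matrix are known before this vector is revealed. Applying Lemma A.3(b) conditionally at each step gives

$$\mathbb E\exp\Big(\sum_t(\epsilon Y_t-C_1\epsilon^2\iota_t)\Big)\le1.$$

We have $\sum_t\iota_t\le Km$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_tY_t\le C_1\epsilon Km+L/\epsilon\le mr^2/4+L/\epsilon.$$

On this event and $\mathcal G$, the final value of $\Phi$ satisfies

$$0\le\Phi\le\frac{2d}\epsilon-\frac{3mr^2}4+\frac{mr^2}4+\frac L\epsilon.$$

Thus $m\le2(2d+L)/(\epsilon r^2)$, and (A.2.4) completes the proof. ∎

## B Proofs of Theorem 3.2 and Corollary 3.3

### B.1 Preliminaries

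The following lemma bounds the number of noise vectors in a distant halfspace, uniformly over all directions.

**Lemma B.1.** *Let $e_1,\dots,e_N$ be independent and $\alpha$-sub-Gaussian, with $N\le nT$. Let $\eta>0$ satisfy $\eta^2\ge12\alpha^2L$. With probability at least $1-e^{-L}$, every $v$ with $\|v\|\le1$ satisfies*

$$\#\{j:\langle v,e_j\rangle\ge\eta\}\le4\alpha^2d/\eta^2.$$

*Proof.* Put $p=\lfloor4\alpha^2d/\eta^2\rfloor+1$. If the claim fails, some set $F$ of $p$ indices satisfies

$$\Big\|p^{-1/2}\sum_{j\in F}e_j\Big\|^2\ge p\eta^2>\alpha^2(2d+6Lp).$$

For a fixed $F$, this has probability at most $e^{-2Lp}$ by Theorem A.1. There are at most $N^p\le e^{Lp}$ such sets. ∎

### B.2 Main Proof

*Proof of Theorem 3.2.* Take $C'=2C+512\sigma^2$, with $C$ from Theorem 3.1. Write

$$\sqrt2\,z_{i,\tau}=\begin{cases}a_{i,\tau}-\mu^-+e_{i,\tau},&(i,\tau)\in S^*,\\ e_{i,\tau},&\text{otherwise.}\end{cases}$$

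The vectors $e_{i,\tau}$ are independent and $\sqrt2\sigma$-sub-Gaussian. We use four events.

1. At every positive index, $|\langle w^*,\xi_{i,\tau}\rangle|\le\rho/8$ and $|\langle w^*,e_{i,\tau}\rangle|\le\rho/8$.
2. Every unit vector $v$ has $\langle v,e_{i,\tau}\rangle\ge\rho/8$ for at most $512\sigma^2d/\rho^2$ indices.
3. For all $i$ and $\tau$, $|\langle\hat w_i,e_{i,\tau}\rangle|\le\rho/8$.
4. For every $i$, the set $\hat S_{-i}$ contains only positives and omits at most $H_{2C}$ positives outside bag $i$.

Event 1 follows from the sub-Gaussian tail bound, and event 2 from Lemma B.1. Event 3 follows from the tail bound because $\hat w_i$ is independent of the $i$-th pair of bags. Together these fail with probability at most $7nTe^{-L}\le\delta/2$.

For event 4, condition on values of $\xi$ that satisfy the first bound in event 1. The positives are then fixed and have margin $7\rho/8$. Each run of MI-Scan has a logarithmic parameter of at most $2L$. Since $(8/7)^4<2$ and $\sqrt2\,(8/7)^2<2$, Theorem 3.1 gives the bound $H_{2C}$ for each run. The total failure probability of the $n$ runs is at most $\delta/2$.

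Assume all four events. Fix a bag $i$ whose signals all have depth greater than $H_{C'}$. Then $(n-1)k>H_{C'}$, so $\hat S_{-i}$ is nonempty. By events 1 and 4, $w^*$ has inner product at least $7\rho/8$ with $\sqrt2z_{j,t}$ for each $(j,t)\in\hat S_{-i}$. By optimality, so does $\hat w_i$, which is therefore a unit vector.

Events 2 and 4 now show that

$$\langle\hat w_i,a_{j,t}-\mu^-\rangle\ge3\rho/4 \tag{B.2.1}$$

for all but at most $H_{2C}+512\sigma^2d/\rho^2\le H_{C'}$ positive indices outside bag $i$.

Let $\tau\in W_i$. By the depth assumption, some index satisfying (B.2.1) also satisfies $\langle\hat w_i,a_{j,t}-a_{i,\tau}\rangle\le\rho/4$. Hence $\langle\hat w_i,a_{i,\tau}-\mu^-\rangle\ge\rho/2$.

By event 3, the score $\langle\hat w_i,\sqrt2z_{i,\tau}\rangle$ is at least $3\rho/8$ inside $W_i$ and at most $\rho/8$ outside it. So $W_i$ is the unique maximizing window. ∎

*Proof of Corollary 3.3.* The signals satisfy (P) with $w^*=\Delta/\|\Delta\|$ and $\rho=8\|\Delta\|/9$. Any two are within distance $2\gamma\le\rho/4$, so each has depth $(n-1)k$. For large enough $C''$, we have $\rho\ge C'\sqrt L$ and $(n-1)k>H_{C'}$. Theorem 3.2 applies. ∎

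## C Proof of Theorem 3.4

**Part (a).** Among all sets $S$ consisting of one window per bag, choose $\hat S$ to maximize

$$\max_{\|v\|\le1}\ \min_{(i,\tau)\in S}\langle v,z_{i,\tau}\rangle.$$

On (G1), the set $S^*$ has value at least $\rho/2$, and therefore so does $\hat S$. Apply Lemma B.1 to the vectors $z_{i,\tau}$ with $(i,\tau)\notin S^*$, taking $\alpha=\sigma$ and $\eta=\rho/2$. It gives $|\hat S\setminus S^*|\le16\sigma^2d/\rho^2$. Since $|\hat S|=|S^*|$, the symmetric difference is twice this set in size. The failure probability is at most $(nT+1)e^{-L}\le\delta$.

**Part (b).** Draw independent vectors $v_0,\dots,v_m\sim\mathcal N(0,I_d)$ and $m$ fair coins. In each bag $i\le m$, put the positive $v_0$ at positions $2,\dots,k$. Put the positive $v_i$ at position $1$ or position $k+1$, according to the $i$-th coin. In the other bags, put $v_0$ at positions $1,\dots,k$.

In bag $i\le m$, positions $1$ and $k+1$ hold fresh independent standard Gaussians for either value of the coin. The data are therefore independent of the coins. For any estimator, the number of mislabeled indices among $(1,1),\dots,(m,1)$ is $\mathrm{Binomial}(m,1/2)$. It is at least $m/2$ with probability at least $1/2$.

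It remains to check the margin. Let $G=[v_0,\dots,v_m]$, and note that $m+1\le d/(16\rho^2)$. By [19, Corollary 5.35], with probability at least $1-2e^{-t^2/2}$,

$$s_{\min}(G)\ge\sqrt d-\sqrt{m+1}-t.$$

With $t=\sqrt d/2$ and $d\ge32$, we get $s_{\min}(G)\ge\sqrt d/4$ with probability at least $1-2e^{-4}$. On this event, $w=G(G^\top G)^{-1}\mathbf 1$ satisfies

$$\langle w,v_j\rangle=1\ \text{ for all }j,\qquad\|w\|\le\frac{\sqrt{m+1}}{s_{\min}(G)}\le\frac1\rho.$$

So (P) holds with $w^*=w/\|w\|$.

The margin and the error bound hold together with probability at least $1/2-2e^{-4}>2/5$. Averaging over the vectors and coins gives a fixed configuration with the stated property. ∎

## D Proof of Theorem 3.5

### D.1 Preliminaries

Write $\kappa$ for the joint cumulant. For random variables $X_0,\dots,X_t$,

$$\kappa(X_0,\dots,X_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{F\in\pi}\mathbb E\prod_{j\in F}X_j, \tag{D.1.1}$$

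where $\pi$ ranges over the partitions of $\{0,\dots,t\}$. There are at most $(t+1)!\le(t+1)^t$ such partitions. The cumulant is multilinear. It vanishes if its arguments split into two nonempty independent groups.

**Theorem D.1** ([16, Fact 1.1, Theorem 2.2 and Section 2.5]). *Let $Y=X+Z$, where $Z$ is a standard Gaussian vector independent of $X$. Let $x$ be a scalar function of $X$, and assume all moments are finite. Every polynomial $f$ of degree at most $\ell$ satisfies*

$$\mathbb E(f(Y)-x)^2\ge\mathbb Ex^2-\sum_{t=0}^\ell\frac1{t!}\sum_{j_1,\dots,j_t}\kappa(x,X_{j_1},\dots,X_{j_t})^2. \tag{D.1.2}$$

Here the sum over multi-indices in [16] is written as a sum over ordered tuples of coordinates.

### D.2 Main Proof

*The distribution.* Put $\lambda=3\rho$ and $d'=d-1$. The assumption $\Lambda\ge1$ implies $d\ge2$, so $d'\ge d/2$. Let $\zeta\in\mathbb R^d$ have first coordinate zero and other coordinates independent and uniform on $\{\pm\lambda/\sqrt{d'}\}$. Let $\mathbf e_1$ be the first basis vector.

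Divide the first $Jk$ positions of a bag into $J$ *slots* of length $k$. In each bag $i\le m$, the window is an independent uniformly random slot, and each positive is $\zeta$ plus standard Gaussian noise. In the remaining positive bags, the window is the first slot, and each positive is $\lambda\mathbf e_1$ plus standard Gaussian noise.

The unit vector $w^*=(\mathbf e_1+\zeta/\lambda)/\sqrt2$ has inner product $\lambda/\sqrt2\ge2\rho$ with both means. A union bound over the $nk$ positives proves the claim about the margin.

The data have the form $X+Z$. Let $\chi_{i,j}$ indicate that slot $j$ is the window of bag $i$. The only nonconstant entries of $X$ are the products $\chi_{i,j}\zeta_a$, with $i\le m$ and $a\ge2$. Each occurs $k$ times.

By symmetry, it suffices to consider $x=\chi_{1,1}$. We will show that the double sum in (D.1.2) is at most $2/J^2$. Its $t=0$ term is $1/J^2$.

*Which tuples contribute.* Let $t\ge1$. A tuple containing a constant entry has cumulant zero. For any other tuple, define:

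- $p$, the number of distinct bags that occur, including bag 1;
- $v$, the number of distinct (bag, slot) pairs that occur, including $(1,1)$;
- $c$, the number of distinct coordinates $a$ that occur.

Clearly $v\ge p$. Changing the sign of $\zeta_a$ preserves the joint law. So the cumulant vanishes unless every coordinate occurs an even number of times. We may thus assume $t=2q$ and $c\le q$.

Next, form the bipartite multigraph on these $p$ bags and $c$ coordinates, with one edge for each entry of the tuple. If it is disconnected, the arguments of the cumulant split into two independent groups. We may therefore assume it is connected, which gives

$$p-1\le2q-c. \tag{D.2.1}$$

*Size of a cumulant.* A product of indicators $\chi_{i,j}$ involving $v'$ distinct pairs has expectation either $0$ or $J^{-v'}$. In each partition in (D.1.1), the parts together involve all $v$ pairs. Hence

$$|\kappa|\le(t+1)^t\,t!\,(\lambda/\sqrt{d'})^t\,J^{-v}. \tag{D.2.2}$$

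*Counting.* The *pattern* of a tuple records which arguments of the cumulant share a bag, which share a (bag, slot) pair, and which share a coordinate. There are at most $(t+1)^{3t}$ patterns. Each is realized by at most $k^tm^{p-1}J^{v-1}(d')^c$ tuples.

Put $A=k^2\lambda^4/d'$ and $B=\max\{1,m/J\}$. Since $B\le\Lambda$ and $A\le162k^2\rho^4/d$,

$$AB\le\tfrac12(\ell+1)^{-12}.$$

In particular, $B\le1/A\le d'$. Using $v\ge p$, (D.2.1) and $c\le q$, we find

$$
\begin{aligned}
k^tm^{p-1}J^{v-1}(d')^c\,(\lambda^2/d')^tJ^{-2v}
&\le J^{-2}(m/J)^{p-1}A^q(d')^{c-q}\\
&\le J^{-2}(AB)^q(B/d')^{q-c}\\
&\le J^{-2}(AB)^q.
\end{aligned}
$$

The remaining factors come from the number of patterns, the square of (D.2.2), and the weight $1/t!$. Their product is at most

$$(t+1)^{5t}\,t!\le(t+1)^{6t}\le(\ell+1)^{12q}.$$

So the terms with $t=2q$ contribute at most $2^{-q}J^{-2}$. Summing over $q\ge0$ gives at most $2/J^2$.

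Since $\mathbb Ex^2=1/J$, Theorem D.1 gives squared error at least $1/J-2/J^2$ at each of the $mJk$ positions in the slots of the first $m$ bags. The total is at least $mk(1-2/J)\ge mk/2$. ∎
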